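\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AVaR}{\text{AV@R}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Bounds on the Optimality Compromise in Stackelberg Risk Preference Design, With and Without Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg risk preference design (STRIPE) problem of Liu and Zhu, a leader pays a Wasserstein cost to reshape the distribution of risk types in a population. Their main estimate is that tolerating $\epsilon$-optimal responses costs the leader $O(\epsilon^{1/2})$, under second-order growth of the follower's cost at the optimal design. We extend this estimate to degenerate followers by letting the design depend on $\epsilon$. We first determine the exact worst-case exponent in terms of three growth orders and the smoothness of the leader's loss. We then remove all conditions at the optimal design. If an increase in the leader's loss always raises the risk of some type proportionally, one strongly convex type yields the rate $\epsilon^{1/4}$ for Lipschitz losses and $\epsilon^{1/3}$ for smooth losses. Both exponents are optimal. For average value-at-risk types, we classify all law-invariant Lipschitz criteria of the leader. Either a square-root bound holds for every convex follower, or the convergence can be arbitrarily slow. We find the best constants in the pessimistic and optimistic square-root bounds, and apply the results to portfolio regulation.

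\medskip
\noindent\textbf{Keywords} Risk design $\cdot$ Stackelberg game $\cdot$ Approximate best response $\cdot$ Pessimistic bilevel optimization
\end{abstract}

\section{Introduction}
\label{sec:intro}

Coherent risk measures \cite{artzner} describe how a decision-maker ranks random losses. Members of one population rank them differently, and a regulator or an insurer may be able to influence how common each attitude is. Liu and Zhu \cite{LZ} have modeled this influence by the STRIPE problem. A leader selects a distribution of risk preference types (RPTs), and a follower minimizes the risk averaged over that distribution. The leader bears a loss $L$ from the follower's action and pays for the change of distribution.

The follower faces a stochastic program, so the leader can expect only an $\epsilon$-optimal response. The resulting increase in her cost is called her optimality compromise $\delta$. Theorem 2 of \cite{LZ} states that
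\begin{equation}
\delta\le \sqrt{\epsilon/\iota}\,(\Lip_L+\gamma\mathtt{M}).
\label{eq:LZ}
\end{equation}
Here $\iota$ is a second-order growth constant of the follower's cost at an optimal design, $\gamma$ is the price of design, and $\mathtt M$ is a metric regularity constant. The growth condition concerns a distribution that is unknown until the game is solved. It can fail even when some type has a strongly convex risk, because the optimal design may give that type no mass.

In this paper, we bound the compromise in such degenerate situations. The leader can spend a small amount on redesign to make harmful near-optimal responses unattractive. A minimax argument shows that a single redesign enforces the objections of all types simultaneously. This leads to three results.

Theorem \ref{thm:growth} generalizes \eqref{eq:LZ}. Let $p$ be the order of growth at the optimal design, with $p=\infty$ if there is none. Let $q$ be an order of growth achieved by some other distribution, $r$ the order to which the most affected type notices a deviation, and $s$ the order of smoothness of $L$. Then
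\begin{equation}
\delta=O(\epsilon^{a}),\qquad
a=\min\Big\{\frac{1}{\min\{p,\,r+1\}},\ \frac{s}{\min\{p,\,q+s\}}\Big\},
\label{eq:exponent}
\end{equation}
and this exponent is optimal for every admissible $(p,q,r,s)$. The case $p=2$ gives \eqref{eq:LZ} without the term $\gamma\mathtt M$. For smooth $L$ and $r=1$, the rate $\epsilon^{1/2}$ survives under fourth-order growth. If $q=2$, it survives with no growth at the optimal design.

Theorem \ref{thm:free}, our main result, assumes nothing at the optimal design. It requires that an increase in $L$ be matched by a proportional increase in the risk of some type. One strongly convex type then gives $\delta=O(\epsilon^{1/4})$ for Lipschitz $L$ and $\delta=O(\epsilon^{1/3})$ for smooth $L$. The constants are explicit and do not involve the dimension. Theorem \ref{thm:lower} shows that these rates are optimal up to logarithmic factors.

Theorem \ref{thm:class} determines which leaders need no curvature at all when the types are the average values-at-risk (AV@R). Among law-invariant Lipschitz criteria, they are exactly those that are monotone in the increasing convex order and quasi-concave in the quantile function. Every other such criterion admits arbitrarily slow convergence.

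Section \ref{sec:related} discusses earlier work, and Section \ref{sec:problem} sets up the game. Section \ref{sec:analysis} proves the upper and lower bounds. The classification is in Section \ref{sec:class} and its application in Section \ref{sec:app}. Section \ref{sec:conclusion} lists the remaining questions.

\section{Related Works}
\label{sec:related}

The closest work is \cite{LZ}, whose model we adopt. Our references to its statements follow the arXiv version of December 2022. For general bilevel programs, Yu \cite{Yu} has bounded the spread of the leader's cost over the $\epsilon$-optimal set at a fixed leader decision. Under quadratic growth his bound has order $\epsilon^{1/2}$ and uses no metric regularity. We therefore do not claim the removal of $\gamma\mathtt M$ from \eqref{eq:LZ} as new. Formulations and algorithms for near-optimal followers are studied in \cite{BAB}, and regularizations of pessimistic problems in \cite{LM}. The choice of weights for several lower level objectives also appears in semivectorial bilevel optimization \cite{BM}.

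A second line of work perturbs the leader's strategy to gain robustness. Gan et al.\ \cite{Gan} have bounded the loss in finite games by $\epsilon$ divided by an inducibility gap. Lin and Chen \cite{LC} have obtained related bounds for principal-agent problems with finitely many actions, including randomized responses. For contracts, D\"utting et al.\ \cite{DRT} and Bacchiocchi et al.\ \cite{Bac} have obtained square-root bounds without a gap by moving the payments toward the principal's reward. Approximate incentive compatibility in mechanism design is studied in \cite{BBC}. We borrow the idea of a small mixture from this literature. Its bounds do not cover our setting: on a convex action set the inducibility gap is zero, and the leader generally cannot add her own loss to the follower's objective. When $L$ is itself a mixture of the types' risks, our square-root bound is essentially the contract argument.

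Our tools have classical origins. Lemma \ref{lem:robust} aggregates constraints as in surrogate duality \cite{GP}. Lemma \ref{lem:exact} is a one-sided variant of the Br{\o}ndsted--Rockafellar principle \cite{BR}. Giving a small mass to a strongly convex type is a form of Tikhonov regularization. To our knowledge, the exponents obtained from these tools, their optimality, and the classification are new.

\section{Problem Formulation}
\label{sec:problem}

This section recalls the game of \cite{LZ} and defines the quantities to be estimated.

\subsection{Risk Preference Types}

The action set $X\subset\R^n$ is nonempty, compact and convex. The type space $\Theta\subset\R$ is compact with diameter $D>0$. Type $\theta$ evaluates the random loss $Z_x=f(x,\xi)$ by a risk measure $\rho_\theta$. We assume throughout that
\[
F(x,\theta):=\rho_\theta[f(x,\xi)]
\]
is continuous on $X\times\Theta$ and convex in $x$. Convexity holds when $f(\cdot,\xi)$ is convex and $\rho_\theta$ is coherent. The largest increase in risk caused by moving from $x$ to $z$ is
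\[
\Delta(z,x):=\max_{\theta\in\Theta}\big(F(z,\theta)-F(x,\theta)\big)_+ .
\]
Equivalently, $\Delta(z,x)$ is the maximum of $\int (F(z,\theta)-F(x,\theta))\,d\nu(\theta)$ over the set $\mathcal M$ of nonnegative measures on $\Theta$ of mass at most one.

\subsection{The Design Problem}

Let $\Q$ be the set of Borel probability measures on $\Theta$, and let $\one_\theta$ be the Dirac measure at $\theta$. Given $\mu\in\Q$, the costs of the follower and the leader are
\[
U_\mu(x)=\int_\Theta F(x,\theta)\,d\mu(\theta),\qquad J(\mu,x)=L(x)+\gamma W_1(\mu,\mu^0).
\]
Here $L$ is continuous, $\gamma>0$, $\mu^0\in\Q$ is the original distribution, and $W_1$ is the order-$1$ Wasserstein distance. Moving a mass $t$ costs at most $tD$, so
\begin{equation}
W_1\big((1-t)\mu+t\nu,\mu\big)\le tD .
\label{eq:mix}
\end{equation}

\subsection{Solution Concepts}

Let $X^\epsilon(\mu)=\{x\in X:U_\mu(x)\le\min_XU_\mu+\epsilon\}$ and $X^*(\mu)=X^0(\mu)$. We call $(\mu,y)$ an \emph{exact pair} if $y\in X^*(\mu)$. Write $\Phi_\epsilon(\mu)=\max_{x\in X^\epsilon(\mu)}J(\mu,x)$.

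\begin{definition}
(Values and optimality compromise.) The pessimistic and optimistic values at ambiguity tolerance $\epsilon\ge0$ are
\[
V_\epsilon=\inf_{\mu\in\Q}\Phi_\epsilon(\mu),\qquad
v_\epsilon=\min\{J(\mu,x):\mu\in\Q,\ x\in X^\epsilon(\mu)\}.
\]
The optimality compromise is $\delta(\epsilon)=V_\epsilon-V_0$.
\end{definition}

The minimum defining $v_\epsilon$ is attained by compactness. An exact pair attaining $v_0$ is an \emph{optimistic solution}. The value $V_0$ need not be attained; see Example \ref{ex:const}. We always have $v_\epsilon\le v_0\le V_0\le V_\epsilon$. In particular, a design with $\Phi_\epsilon(\hat\mu)\le V_0+\delta$ gives an $\epsilon$-robust $\delta$-approximate Stackelberg equilibrium in the sense of \cite[Definition 2]{LZ}.

\begin{remark}
The proof of \eqref{eq:LZ} in \cite{LZ} writes $\delta$ as the largest excess cost over pairs $(\hat\mu,\hat x)$ with $\hat x\in X^\epsilon(\mu^*)\cap X^\epsilon(\hat\mu)$, where $\mu^*$ is optimal. Unless $\hat\mu$ is restricted further, that quantity need not tend to zero: if $f$ does not depend on $\xi$, every $\hat\mu$ qualifies. We use the loss of value $\delta(\epsilon)$, which is the quantity to which \eqref{eq:LZ} is applied in \cite[Section 6.1]{LZ}.
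\end{remark}

\section{Game Analysis}
\label{sec:analysis}

We begin with two ways of modifying a design. We then bound the compromise with and without growth conditions, and show that the exponents cannot be improved.

\subsection{Redesign of the Type Distribution}

We use the minimax theorem \cite{Sion} in the following form: a continuous convex-concave function on a product of nonempty compact convex sets has a saddle point. Sets of measures carry the weak topology. A \emph{lottery} is a Borel probability measure $\pi$ on $X$, and $\bar x_\pi\in X$ denotes its mean. Lotteries are only a tool of the analysis, and neither player randomizes.

\begin{lemma}
\label{lem:robust}
Let $(\mu,y)$ be an exact pair, $\epsilon>0$ and $t\in(0,1]$. Call a lottery $\pi$ admissible if
\begin{equation}
\E_\pi U_\mu\le U_\mu(y)+\epsilon
\quad\text{and}\quad
\E_\pi F(\cdot,\theta)\le F(y,\theta)+\epsilon/t\ \text{ for all }\theta\in\Theta.
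\label{eq:adm}
\end{equation}
If $\min_{\supp\pi}L\le b$ for every admissible $\pi$, then
\[
V_\epsilon\le b+\gamma W_1(\mu,\mu^0)+\gamma Dt .
\]
In particular, this bound holds if $\E_\pi L\le b$ for every admissible $\pi$.
\end{lemma}

\begin{proof}
Fix $b'>b$. Let $\mathcal B=\{x\in X:L(x)\ge b'\}$ and $\mathcal C=\{(1-t)\mu+t\nu:\nu\in\Q\}$. By \eqref{eq:mix}, it suffices to find $\hat\mu\in\mathcal C$ with $X^\epsilon(\hat\mu)\cap\mathcal B=\emptyset$ and then let $b'\downarrow b$. We may assume that the compact set $\mathcal B$ is nonempty.

Consider $\Psi(\mu',\pi)=\E_\pi U_{\mu'}-U_{\mu'}(y)$, maximized over $\mu'\in\mathcal C$ and minimized over lotteries on $\mathcal B$. It is continuous and affine in each variable, so it has a saddle point $(\hat\mu,\hat\pi)$.

Suppose that $\Psi(\hat\mu,\hat\pi)\le\epsilon$. Then $\Psi(\mu',\hat\pi)\le\epsilon$ for all $\mu'\in\mathcal C$. The choice $\mu'=\mu$ gives the first inequality in \eqref{eq:adm}. The choice $\mu'=(1-t)\mu+t\one_\theta$ gives the second, because $\Psi(\mu,\hat\pi)\ge0$ by the optimality of $y$. Thus $\hat\pi$ is admissible, although $L\ge b'>b$ on its support. This is a contradiction.

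Therefore $U_{\hat\mu}(x)-U_{\hat\mu}(y)\ge\Psi(\hat\mu,\hat\pi)>\epsilon$ for all $x\in\mathcal B$, and no such $x$ lies in $X^\epsilon(\hat\mu)$.
\end{proof}

By convexity of $F(\cdot,\theta)$, every admissible lottery satisfies
\begin{equation}
U_\mu(\bar x_\pi)\le U_\mu(y)+\epsilon,\qquad \Delta(\bar x_\pi,y)\le\epsilon/t .
\label{eq:mean}
\end{equation}
The next lemma turns an approximate response into an exact one. The new action may be far from the old one, but no type is much worse off.

\begin{lemma}
\label{lem:exact}
Let $\eta,K>0$, $x\in X^\eta(\mu)$ and $T=\sqrt{2K\eta/(\gamma D)}$. There is an exact pair $(\mu',z)$ such that
\[
\mu'\ge\frac{\mu}{1+T},\qquad \gamma W_1(\mu',\mu)+K\Delta(z,x)\le\sqrt{2\gamma DK\eta}.
\]
\end{lemma}

\begin{proof}
For $\tau\ge0$, let $(z_\tau,\nu_\tau)$ be a saddle point on $X\times\mathcal M$ of
\[
(z,\nu)\mapsto U_\mu(z)-U_\mu(x)+\tau\int\big(F(z,\theta)-F(x,\theta)\big)\,d\nu(\theta).
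\]
Put $\mu_\tau=(\mu+\tau\nu_\tau)/(1+\tau\nu_\tau(\Theta))$. Then $(\mu_\tau,z_\tau)$ is an exact pair, $\mu_\tau\ge\mu/(1+\tau)$, and $W_1(\mu_\tau,\mu)\le D\tau$ by \eqref{eq:mix}. Moreover, $z_\tau$ attains
\[
w(\tau)=\min_{z\in X}\{U_\mu(z)-U_\mu(x)+\tau\Delta(z,x)\}.
\]
The function $w$ is a minimum of affine functions with bounded slopes, so it is Lipschitz. The affine function associated with $z_\tau$ touches $w$ from above at $\tau$. Hence $w'(\tau)=\Delta(z_\tau,x)$ at every $\tau>0$ where $w$ is differentiable.

We have $w(0)\ge-\eta$ by assumption, and $w(T)\le0$ by taking $z=x$. Thus
\[
\frac1T\int_0^T\big(\gamma D\tau+Kw'(\tau)\big)\,d\tau\le\frac{\gamma DT}{2}+\frac{K\eta}{T}=\sqrt{2\gamma DK\eta}.
\]
Choose a point of differentiability $\tau\in(0,T)$ where the integrand is at most its average, and take $(\mu',z)=(\mu_\tau,z_\tau)$.
\end{proof}

\subsection{Optimality Compromise Under General Growth}

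Fix an exact pair $(\mu^*,y)$ and a closed convex set $S$ with
\begin{equation}
y\in S\subset X,\qquad \max_{x\in S}J(\mu^*,x)\le V_0 .
\label{eq:S}
\end{equation}
One can always take an optimistic solution and $S=\{y\}$. If $\mu^*$ minimizes $\Phi_0$, one can take $S=X^*(\mu^*)$, as in \cite{LZ}. Write $d(x)=\dist(x,S)$. Consider the following conditions, each required for all $x\in X$, with $H\ge0$ and $\iota,m,\kappa>0$.
\begin{itemize}
\item[(G0)] $L(x)\le\ell(x)+Hd(x)^s$, where $\ell$ is affine with gradient $g$, and $\max_S\ell\le\max_SL$.
\item[(G1)] $U_{\mu^*}(x)-U_{\mu^*}(y)\ge\iota\,d(x)^p$. This condition is void if $p=\infty$.
\item[(G2)] $U_\nu(x)-U_\nu(y)\ge m\,d(x)^q$ for some fixed $\nu\in\Q$.
\item[(G3)] $\Delta(x,y)\ge\kappa\,d(x)^r$.
\end{itemize}
For finite $p$, (G1) implies (G2) with $q=p$. Also, (G2) implies (G3) with $r=q$. So the last two conditions add nothing to (G1) unless they hold with smaller exponents. We consider the range
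\begin{equation}
1\le r\le q\le p\le\infty,\qquad 1\le s\le q<\infty .
\label{eq:range}
\end{equation}

\begin{theorem}
\label{thm:growth}
Assume \eqref{eq:S}, \eqref{eq:range} and (G0)--(G3). For all $\epsilon>0$ and $t\in(0,1]$,
\begin{equation}
\delta(\epsilon)\le\gamma Dt
+\|g\|\min\Big\{\Big(\frac\epsilon\iota\Big)^{1/p},\Big(\frac{\epsilon}{\kappa t}\Big)^{1/r}\Big\}
+H\min\Big\{\Big(\frac\epsilon\iota\Big)^{s/p},\Big(\frac{\epsilon}{mt}\Big)^{s/q}\Big\},
\label{eq:growth}
\end{equation}
where the entries containing $\iota$ are omitted if $p=\infty$. Consequently, $\delta(\epsilon)=O(\epsilon^a)$ with $a$ as in \eqref{eq:exponent}.
\end{theorem}

\begin{proof}
Let $\pi$ be admissible for $(\mu^*,y)$. By \eqref{eq:mean}, (G1) and (G3), $d(\bar x_\pi)$ is at most the first minimum in \eqref{eq:growth}. For finite $p$, the first inequality in \eqref{eq:adm} and (G1) give $\E_\pi d^p\le\epsilon/\iota$. Integrating the second inequality in \eqref{eq:adm} against $\nu$ and using (G2) gives $\E_\pi d^q\le\epsilon/(mt)$. Since $s\le q\le p$, Jensen's inequality bounds $\E_\pi d^s$ by the second minimum in \eqref{eq:growth}. By (G0),
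\[
\E_\pi L\le\ell(\bar x_\pi)+H\,\E_\pi d^s\le\max_SL+\|g\|\,d(\bar x_\pi)+H\,\E_\pi d^s .
\]
Lemma \ref{lem:robust} and \eqref{eq:S} now yield \eqref{eq:growth}.

For $\epsilon\le1$, take $t=\epsilon^a$. Either $a\le1/p$, or $a\le1/(r+1)$ and hence $(1-a)/r\ge a$. So the first minimum is $O(\epsilon^a)$. Likewise, either $a\le s/p$, or $a\le s/(q+s)$ and hence $(1-a)s/q\ge a$. So the second minimum is $O(\epsilon^a)$.
\end{proof}

The first part of the next corollary recovers \eqref{eq:LZ}. The other parts apply to the quadratic loss proposed in \cite{LZ} and need no second-order growth at $\mu^*$.

\begin{corollary}
\label{cor:growth}
(i) If $L$ is Lipschitz, $\mu^*$ minimizes $\Phi_0$, and (G1) holds with $p=2$ and $S=X^*(\mu^*)$, then $\delta(\epsilon)\le\Lip_L\sqrt{\epsilon/\iota}$.

For (ii) and (iii), let $(\mu^*,y)$ be an optimistic solution with $\Delta(x,y)\ge\kappa\|x-y\|$ on $X$.

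(ii) If $L$ has a Lipschitz gradient and $U_{\mu^*}(x)-U_{\mu^*}(y)\ge\iota\|x-y\|^4$ on $X$, then $\delta(\epsilon)=O(\epsilon^{1/2})$.

(iii) Suppose that $U_{\bar\mu}$ is Lipschitz and strongly convex for some $\bar\mu\in\Q$. Then $\delta(\epsilon)=O(\epsilon^{1/2})$ if $L$ has a Lipschitz gradient, and $\delta(\epsilon)=O(\epsilon^{1/3})$ if $L$ is Lipschitz.
\end{corollary}

\begin{proof}
For (i), take $\ell\equiv\max_SL$, $H=\Lip_L$ and $(p,q,r,s)=(2,2,2,1)$, and let $t\downarrow0$ in \eqref{eq:growth}.

For the other parts, take $S=\{y\}$. Condition (G0) holds with $s=1$ for Lipschitz $L$. It holds with $s=2$ and the tangent $\ell$ at $y$ when $\nabla L$ is Lipschitz. Part (ii) is the case $(4,4,1,2)$.

In (iii), there are $u\in\R^n$ and $m_0>0$ with
\[
U_{\bar\mu}(x)-U_{\bar\mu}(y)\ge\langle u,x-y\rangle+m_0\|x-y\|^2\quad\text{on }X.
\]
Let $c=\|u\|/\kappa$, so that $c\Delta(x,y)+\langle u,x-y\rangle\ge0$ on $X$. The minimax theorem gives one $\nu_1\in\mathcal M$ with
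\[
c\int\big(F(x,\theta)-F(y,\theta)\big)\,d\nu_1(\theta)\ge-\langle u,x-y\rangle\quad\text{on }X.
\]
Adding the two inequalities shows that the normalization of $\bar\mu+c\nu_1$ satisfies (G2) with $q=2$. Apply Theorem \ref{thm:growth} with $(\infty,2,1,s)$.
\end{proof}

\subsection{Optimality Compromise Without Growth}

Conditions (G0)--(G3) refer to an optimal response. We now replace them by two conditions on the data of the game. For a continuous $\psi:X\to\R$, let
\[
\Gamma_\pi(\psi)=\E_\pi\psi-\psi(\bar x_\pi)
\]
denote its Jensen gap under the lottery $\pi$.
\begin{itemize}
\item[(H1)] There is $K>0$ such that $L(z)-L(x)\le K\Delta(z,x)$ for all $x,z\in X$.
\item[(H2)] There are $\bar\mu\in\Q$, $H\ge0$ and $\beta\in(0,1]$ such that $\Gamma_\pi(L)\le H\,\Gamma_\pi(U_{\bar\mu})^\beta$ for every lottery $\pi$.
\end{itemize}
Condition (H1) says that a change of action that hurts the leader also hurts some type. We show in Sections \ref{sec:class} and \ref{sec:app} that it holds for AV@R types whenever the leader uses a law-invariant coherent risk measure.

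Condition (H2) says that some distribution has curvature wherever $L$ does. If $U_{\bar\mu}-m\|\cdot\|^2$ is convex for some $m>0$, then $\Gamma_\pi(U_{\bar\mu})\ge m\,\E_\pi\|x-\bar x_\pi\|^2$. In that case (H2) holds with $\beta=1/2$ and $H=\Lip_L/\sqrt m$ for Lipschitz $L$. It holds with $\beta=1$ and $H=\Lip_{\nabla L}/(2m)$ when $\nabla L$ is Lipschitz.

\begin{theorem}
\label{thm:free}
Assume (H1), and put $A=\gamma DK$.

(i) For all $\epsilon>0$, we have $v_0-v_\epsilon\le\sqrt{2A\epsilon}$.

(ii) Assume also (H2), and let $B>0$ satisfy $B\ge\max_XU_{\bar\mu}-\min_XU_{\bar\mu}$. For $0<\epsilon\le\gamma D/K$ and $0<\lambda\le\min\{1,\gamma D/(2KB)\}$,
\begin{equation}
\delta(\epsilon)\le V_\epsilon-v_0\le\gamma D\lambda+\sqrt{2AB\lambda}+2\sqrt{A\epsilon}+H\Big(\frac{2\epsilon}{\lambda}\Big)^{\beta}.
\label{eq:free}
\end{equation}
Consequently, $V_0=v_0$ and
\[
\delta(\epsilon)\le V_\epsilon-v_\epsilon=O\big(\epsilon^{\beta/(1+2\beta)}\big).
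\]
In particular, if one type has a strongly convex risk, then $\delta(\epsilon)=O(\epsilon^{1/4})$ for Lipschitz $L$, and $\delta(\epsilon)=O(\epsilon^{1/3})$ when $\nabla L$ is Lipschitz.
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{lem:exact} with $\eta=\epsilon$ to a pair attaining $v_\epsilon$. By (H1) and the triangle inequality for $W_1$, the resulting exact pair costs at most $v_\epsilon+\sqrt{2A\epsilon}$.

For (ii), we first construct an inexpensive exact pair whose distribution contains a share of $\bar\mu$. Let $(\mu^*,y)$ be an optimistic solution, and put $\mu_\lambda=(1-\lambda)\mu^*+\lambda\bar\mu$. Then $y\in X^{\lambda B}(\mu_\lambda)$ and $J(\mu_\lambda,y)\le v_0+\gamma D\lambda$. Apply Lemma \ref{lem:exact} to $(\mu_\lambda,y)$ with $\eta=\lambda B$. The restriction on $\lambda$ gives $T\le1$. Using (H1), we obtain an exact pair $(\mu',z)$ with
\begin{equation}
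\mu'\ge\frac\lambda2\,\bar\mu,\qquad J(\mu',z)\le v_0+\gamma D\lambda+\sqrt{2AB\lambda}.
\label{eq:step1}
\end{equation}

Next, we make this pair robust. Let $t=\sqrt{K\epsilon/(\gamma D)}\le1$, and let $\pi$ be admissible for $(\mu',z)$. Every type has a nonnegative Jensen gap, and $z$ minimizes $U_{\mu'}$. Hence
\[
\frac\lambda2\,\Gamma_\pi(U_{\bar\mu})\le\Gamma_\pi(U_{\mu'})\le\E_\pi U_{\mu'}-U_{\mu'}(z)\le\epsilon .
\]
By (H2), $\Gamma_\pi(L)\le H(2\epsilon/\lambda)^\beta$. By (H1) and \eqref{eq:mean}, $L(\bar x_\pi)\le L(z)+K\epsilon/t$. Therefore
\[
\E_\pi L\le L(z)+K\epsilon/t+H(2\epsilon/\lambda)^\beta .
\]
Since $K\epsilon/t+\gamma Dt=2\sqrt{A\epsilon}$, Lemma \ref{lem:robust} and \eqref{eq:step1} give \eqref{eq:free}. The remaining assertions follow from (i) and the choice $\lambda=\epsilon^{2\beta/(1+2\beta)}$ for small $\epsilon$.
\end{proof}

\begin{remark}
The direct cost of giving mass $\lambda$ to $\bar\mu$ is only $O(\lambda)$. However, this mass can pull a degenerate follower far from $y$. The term $\sqrt{2AB\lambda}$ pays for limiting the resulting damage. The next theorem shows that this extra cost is unavoidable.
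\end{remark}

\subsection{Optimality of the Exponents}

\begin{theorem}
\label{thm:lower}
Fix $\gamma>0$. In each case below, there is an instance with at most five equally likely scenarios, at most five AV@R types and convex $f(\cdot,\xi)$, and a constant $c>0$, such that the stated bound holds for all small $\epsilon$.

(i) Given $(p,q,r,s)$ satisfying \eqref{eq:range}, the hypotheses of Theorem \ref{thm:growth} hold and $\delta(\epsilon)\ge c\,\epsilon^a$.

(ii) Given $\beta\in(0,1]$, conditions (H1) and (H2) hold and
\[
\delta(\epsilon)\ge c\,\Big(\frac{\epsilon}{\log^2(1/\epsilon)}\Big)^{\beta/(1+2\beta)} .
\]
For $\beta=1/2$, the instance has a strongly convex type and a Lipschitz $L$. For $\beta=1$, it has a strongly convex type and a smooth $L$.
\end{theorem}

\begin{proof}
\emph{A common construction.} Let $G_0=0$, and let $G_1,\dots,G_N$ be continuous functions on $X$ with convex increments $G_i-G_{i-1}$. Let $\xi$ be uniform on $\{1,\dots,N\}$, and set
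\[
f(x,i)=G_i(x)-G_{i-1}(x)-C_0\,i .
\]
For large $C_0$, we have $f(x,1)>\dots>f(x,N)$ on $X$. Take the types $\theta_i=1-i/N$ with $\rho_{\theta_i}=\AVaR_{\theta_i}$, and let $\mu^0=\one_{\theta_1}$. Type $\theta_i$ averages the $i$ largest losses, so $F(\cdot,\theta_i)=G_i/i$ up to a constant. Thus, up to a constant,
\[
U_\mu=\sum_{i=1}^Nw_iG_i,\qquad w_i=\mu(\{\theta_i\})/i .
\]
Each instance below has $L\ge0$ and $V_0=0$, so $\delta(\epsilon)=V_\epsilon$. It is enough to bound from below every small $b$ for which some $\mu$ has $\Phi_\epsilon(\mu)\le b$. Such a $\mu$ satisfies
\begin{equation}
\sum_{i\ge2}w_i\le N\,W_1(\mu,\mu^0)\le Nb/\gamma,\qquad L\le b\ \text{ on }X^\epsilon(\mu).
\label{eq:budget}
\end{equation}

We also need an elementary fact. Let $\psi\ge0$ be even and continuous on $[-1,1]$, let $k\in\R$, and let $0<R<1$.
\begin{equation}
\text{If all $\epsilon$-minimizers of $\psi(u)+ku$ lie in $[-R,R]$, then $\epsilon\le\psi(R)$.}
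\label{eq:fact}
\end{equation}
By symmetry we may assume $k\le0$. Then there is a minimizer $u_0\in[0,R]$. No point to the right of $R$ is an $\epsilon$-minimizer, so continuity gives $\epsilon\le\psi(R)-\psi(u_0)+k(R-u_0)\le\psi(R)$.

\emph{Proof of (i).} We give one instance for each entry of the minimum defining $a$. In both, $G_1(x)=|x|^p$ for finite $p$ and $G_1=0$ for $p=\infty$. We take $(\mu^*,y)=(\mu^0,0)$ and $S=\{0\}$.

First, let $X=[0,1]$, $N=2$, $G_2=G_1+x^r$ and $L(x)=x$. Any positive mass on $\theta_2$ makes $0$ the unique response, so $V_0=0$. Conditions (G0)--(G3) hold with $\ell=L$ and $\nu=\one_{\theta_2}$, because $x^r\ge x^q$ on $X$. For $b<1$, \eqref{eq:budget} gives $X^\epsilon(\mu)\subset[0,b]$. Hence
\[
\epsilon\le U_\mu(b)-U_\mu(0)\le G_1(b)+(2/\gamma)b^{r+1}\le(1+2/\gamma)\,b^{\min\{p,r+1\}} .
\]

Second, let $X=[-1,1]$, $N=4$, $L(x)=|x|^s$ and
\[
G_2=G_1+x,\qquad G_3=G_1-x,\qquad G_4=G_1+|x|^q .
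\]
The increments are convex. Moving a small mass from $\theta_1$ to $\theta_4$ shows that $V_0=0$. We have $\Delta(x,0)\ge|x|/3\ge|x|^r/3$, so (G0)--(G3) hold with $\ell=0$ and $\nu=\one_{\theta_4}$. By \eqref{eq:budget} and \eqref{eq:fact} with $R=b^{1/s}$,
\[
\epsilon\le G_1(R)+w_4R^q\le(1+4/\gamma)\,b^{\min\{p,q+s\}/s}.
\]
One of these two instances gives $\delta(\epsilon)\ge c\,\epsilon^a$.

\emph{Proof of (ii).} Write $\beta=s/q$ with $s\in[1,2]$ and $q\ge2$, choosing $q=2$ if $\beta\ge1/2$. Let $h(u)=e^{-2/u}$ and $h(0)=0$. On $[0,1]$, the function $h$ is smooth, increasing and convex, and $h'=\frac12h\log^2(1/h)$ for $u>0$. Let $X=[-1,1]\times[0,1]$, $N=5$ and
\begin{gather*}
G_1=0,\qquad G_2=x_1,\qquad G_3=-x_1,\qquad G_4=h(x_2),\\
G_5=h(x_2)+|x_1|^q+(1-x_2)^2,\qquad L=|x_1|^s+h(x_2).
\end{gather*}
The increments are convex, and $G_5$ is strongly convex when $q=2$.

Since $|z_1-x_1|\le3\Delta(z,x)$ and $h(z_2)-h(x_2)\le4\Delta(z,x)$, condition (H1) holds with $K=10$. To check (H2), recall two standard estimates for the first-order Taylor remainder between real points $u$ and $u'$. For $|\cdot|^s$ it is at most $C_s|u-u'|^s$, with slope $0$ at the origin. For $|\cdot|^q$ it is at least $c_q|u-u'|^q$, where $c_q>0$. Writing $\bar x=\bar x_\pi$, we get
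\begin{align*}
\Gamma_\pi(L)&\le C\big(\E_\pi|x_1-\bar x_1|^s+\E_\pi|x_2-\bar x_2|^2\big),\\
\Gamma_\pi(G_5)&\ge c\big(\E_\pi|x_1-\bar x_1|^q+\E_\pi|x_2-\bar x_2|^2\big).
\end{align*}
By Jensen's inequality and $\E_\pi|x_2-\bar x_2|^2\le1$, condition (H2) holds with $\bar\mu=\one_{\theta_5}$ and $\beta=s/q$.

To see that $V_0=0$, take $w_2=w_3=0$, $w_4=t$ and $w_5=t^2$ for small $t>0$. Every exact response has $x_1=0$. Comparison with $x_2=0$ gives $h(x_2)\le t$. So $\Phi_0(\mu)\to0$ as $t\downarrow0$.

Now suppose that $\Phi_\epsilon(\mu)\le b<h(1/2)$, and let $x^*\in X^*(\mu)$. Then $h(x_2^*)\le b$, so $x_2^*<1/2$. The right derivative of $U_\mu$ in $x_2$ is nonnegative at $x^*$. Since $h'$ is increasing, \eqref{eq:budget} gives
\[
w_5\le2w_5(1-x_2^*)\le(w_4+w_5)\,h'(x_2^*)\le\frac{5}{2\gamma}\,b^2\log^2(1/b).
\]
The function $U_\mu$ is separable. Thus, if $u$ is an $\epsilon$-minimizer of $w_5|u|^q+(w_2-w_3)u$, then $(u,x_2^*)\in X^\epsilon(\mu)$ and so $|u|\le b^{1/s}$. By \eqref{eq:fact},
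\[
\epsilon\le w_5\,b^{q/s}\le\frac{5}{2\gamma}\,b^{2+1/\beta}\log^2(1/b).
\]
This implies $\epsilon\le Cb$, hence $\log(1/b)\le2\log(1/\epsilon)$ for small $\epsilon$. Substituting this bound and solving for $b$ completes the proof.
\end{proof}

\section{Classification of the Leader's Criteria}
\label{sec:class}

We now ask which leaders are protected against every convex follower, with no curvature condition. We answer this question for the AV@R types of \cite[Example 2]{LZ}, with both endpoints included.

\subsection{Average Value-at-Risk Types}

Let $\xi$ be uniform on $(0,1)$. For $Z\in\mathcal L_\infty(0,1)$, let $Z^\uparrow$ be its quantile function, which is nondecreasing and has the same law as $Z$. Let $\Theta=[0,1]$ and
\[
\rho_\theta(Z)=\AVaR_\theta(Z)=\frac1{1-\theta}\int_\theta^1Z^\uparrow(u)\,du\quad(\theta<1),\qquad \rho_1(Z)=\operatorname{ess\,sup}Z .
\]
These measures are continuous in $\theta$ and $1$-Lipschitz in $Z$. They are affine on convex combinations of nondecreasing functions. We write $Z\preceq Z'$ if $\rho_\theta(Z)\le\rho_\theta(Z')$ for all $\theta$. This is the increasing convex order.

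Fix $\gamma>0$ and a law-invariant criterion $\Lambda:\mathcal L_\infty\to\R$ that is $K$-Lipschitz in the supremum norm, with $K>0$. An \emph{instance} consists of $X$, $\mu^0$ and a loss $f$, convex in $x$, such that $x\mapsto Z_x$ is continuous into $\mathcal L_\infty$. The leader's loss is $L(x)=\Lambda(Z_x)$. Every instance satisfies the assumptions of Section \ref{sec:problem} with $D=1$. Two properties of $\Lambda$ matter.
\begin{itemize}
\item[(P1)] If $Z\preceq Z'$, then $\Lambda(Z)\le\Lambda(Z')$.
\item[(P2)] If $Z,Z'$ are nondecreasing and $t\in[0,1]$, then $\Lambda((1-t)Z+tZ')\ge\min\{\Lambda(Z),\Lambda(Z')\}$.
\end{itemize}

\begin{definition}
(Absence of a rate.) A quantity depending on the instance and on $\epsilon$ \emph{has no rate} if the following holds. For every positive function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, there is one instance in which the quantity is at least $\omega(\epsilon)$ for all small $\epsilon$.
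\end{definition}

\subsection{A Square-Root Rate or No Rate}

\begin{theorem}
\label{thm:class}
(i) If (P1) and (P2) hold, then every instance satisfies
\[
\delta(\epsilon)\le V_\epsilon-v_0\le2\sqrt{\gamma K\epsilon}\qquad(0<\epsilon\le\gamma/K).
\]
If either property fails, then $\delta(\epsilon)$ has no rate.

(ii) If (P1) holds, then every instance satisfies $v_0-v_\epsilon\le\sqrt{2\gamma K\epsilon}$. If (P1) fails, then $v_0-v_\epsilon$ has no rate.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Since $Z_z\preceq Z_x+\Delta(z,x)$, property (P1) implies (H1). So the bound in (ii) follows from Theorem \ref{thm:free}(i).

For (i), let $(\mu^*,y)$ be an optimistic solution, let $t=\sqrt{K\epsilon/\gamma}$, and let $\pi$ be admissible. Move the mass of $\pi$ by at most $1/j$ to obtain a finitely supported lottery $\pi_j$ on $\supp\pi$. Put $Y^j=\E_{\pi_j}Z_x^\uparrow$. By (P2) and law invariance, $\min_{\supp\pi}L\le\Lambda(Y^j)$. By uniform continuity of $F$,
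\[
\rho_\theta(Y^j)=\E_{\pi_j}F(\cdot,\theta)\le\rho_\theta(Z_y)+\epsilon/t+o(1)
\]
uniformly in $\theta$. Property (P1) then gives $\min_{\supp\pi}L\le L(y)+K\epsilon/t$. Lemma \ref{lem:robust} yields the bound.

\emph{A segment of losses.} For nondecreasing $Y_0,Y_1$ and $x\in[0,1]$, write
\[
Y_x=(1-x)Y_0+xY_1,\qquad \ell(x)=\Lambda(Y_x),\qquad e(\theta)=\rho_\theta(Y_1)-\rho_\theta(Y_0).
\]
Then $\rho_\theta(Y_x)=\rho_\theta(Y_0)+xe(\theta)$. In each of the following cases, we choose the segment so that $e$ has a zero $\theta_0$ and also takes a negative value.

Case A: (P1) fails. There are nondecreasing $Z\preceq Z'$ with $\Lambda(Z)>\Lambda(Z')$. Put $I_Z(\theta)=\int_\theta^1Z$, take $C>\|Z\|_\infty$, and define
\[
I(\theta)=\min\{I_{Z'}(\theta),\ \E Z+C\theta\}.
\]
This function is concave and Lipschitz, and $I_Z\le I\le I_{Z'}$. Also $I(0)=\E Z$, and $I=I_{Z'}$ near $1$. Hence $Z''=-I'$ is bounded and nondecreasing, with
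\[
Z\preceq Z''\preceq Z',\qquad\rho_0(Z'')=\rho_0(Z),\qquad\rho_1(Z'')=\rho_1(Z').
\]
One of the choices $(Y_0,Y_1)=(Z'',Z)$ and $(Y_0,Y_1)=(Z',Z'')$ has $\ell(1)>\ell(0)$. For this choice, $e\le0$ and $e$ has a zero. Since $Y_0\ne Y_1$, the function $e$ is not identically zero. Let $x_-=0$, and let $x_+<1$ be the largest minimizer of $\ell$.

Case B: (P1) holds and (P2) fails. Choose a segment with $\min\ell<\min\{\ell(0),\ell(1)\}$. The continuous function $e$ takes both signs, since otherwise (P1) would make $\ell$ monotone. So $e$ has a zero. Let $x_->0$ and $x_+<1$ be the smallest and largest minimizers of $\ell$.

\emph{A flat cost.} Fix $\omega$. Given a nondecreasing $\chi:(0,1]\to(0,\infty)$, define
\[
k(u)=\tfrac12\min\Big\{\chi(u)/K,\ \sup\{\eta\in(0,1]:\omega\le\chi(u)/2\text{ on }(0,\eta]\}\Big\},\qquad\varphi(u)=\int_0^uk .
\]
The function $k$ is positive and nondecreasing. So $\varphi$ is continuous, convex and strictly increasing, and $\varphi\le k$ on $(0,1]$. Consequently,
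\begin{equation}
K\varphi(u)\le\chi(u)/2,\qquad\omega(\varphi(u))\le\chi(u)/2\qquad(0<u\le1).
\label{eq:flat}
\end{equation}
For small $\epsilon$, let $u_\epsilon=\varphi^{-1}(\epsilon)$, which tends to $0$ with $\epsilon$. Below, $\chi$ is defined on an interval $(0,u_0]$ and extended to $(0,1]$ by the value $\chi(u_0)$.

\emph{The pessimistic instance.} In either case, let $d(x)=\dist(x,[x_-,x_+])$ and
\[
\chi(u)=\min\{\ell(x):x\in[0,1],\ d(x)\ge u\}-\min\ell>0 .
\]
Take $X=[0,1]$, $Z_x=Y_x+\varphi(d(x))$ and $\mu^0=\one_{\theta_0}$. Up to a constant,
\[
U_\mu(x)=\varphi(d(x))+c_\mu x,\qquad c_\mu=\int e\,d\mu .
\]
There are designs $\mu\to\mu^0$ with $c_\mu<0$ and $c_\mu\to0$. Their exact responses satisfy $x\ge x_+$ and $\varphi(x-x_+)\le|c_\mu|$, so they tend to $x_+$. Thus $V_0\le\min\ell$.

For small $\epsilon$, we claim that every set $X^\epsilon(\mu)$ contains a point with $d(x)\ge u_\epsilon$. If $c_\mu\le0$, there is an exact response $x_0\ge x_+$. Either $x_0\ge x_++u_\epsilon$, or
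\[
U_\mu(x_++u_\epsilon)-U_\mu(x_0)\le\varphi(u_\epsilon)=\epsilon .
\]
The claim holds in both situations. The sign $c_\mu>0$ occurs only in Case B, where the same argument applies to the left of $x_-$. At a point with $d(x)\ge u_\epsilon$, \eqref{eq:flat} gives
\[
L(x)-\min\ell\ge\chi(d(x))-K\varphi(d(x))\ge\chi(u_\epsilon)/2\ge\omega(\epsilon).
\]
Therefore $\delta(\epsilon)\ge\omega(\epsilon)$.

\emph{The optimistic instance.} In Case A, let $\hat x>0$ be the smallest maximizer of $\ell$, and put $\chi(u)=\ell(\hat x)-\max_{[0,\hat x-u]}\ell>0$. Take $X=[0,\hat x]$, $Z_x=Y_x+\varphi(\hat x-x)$ and $\mu^0=\one_{\theta_0}$. Every $U_\mu$ is strictly decreasing, so $v_0=\ell(\hat x)$. On the other hand, $\hat x-u_\epsilon\in X^\epsilon(\mu^0)$. By \eqref{eq:flat}, $v_0-v_\epsilon\ge\chi(u_\epsilon)-K\varphi(u_\epsilon)\ge\omega(\epsilon)$.
\end{proof}

\begin{example}
\label{ex:const}
(The constants $2$ and $\sqrt2$ are attained.) Let $\Lambda(Z)=K\,\E Z$, $\mu^0=\one_1$, $X=[0,1]$ and $f(x,\xi)=2\xi+2x(1-\xi)$. Then $F(x,\theta)=1+\theta+x(1-\theta)$ and $L(x)=K(1+x)$. Put $w=W_1(\mu,\mu^0)=\int(1-\theta)\,d\mu$, which ranges over $[0,1]$. Up to a constant, $U_\mu(x)=wx$. Hence $V_0=K$, and for small $\epsilon$,
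\[
\delta(\epsilon)=\inf_{0<w\le1}\big\{\gamma w+K\min\{1,\epsilon/w\}\big\}=2\sqrt{\gamma K\epsilon}.
\]
Here $V_0$ is not attained, since $\Phi_0=K+\gamma w$ for $w>0$ and $\Phi_0=2K$ for $w=0$. Thus convexity alone does not ensure the pessimistic solution asserted in \cite[Theorem 1(ii)]{LZ}, and we have not used that statement.

For the optimistic constant, let $R=\sqrt{2\gamma\epsilon/K}\le1$. Restrict $X$ to $[0,R]$ and add $K(R-x)^2/(2\gamma)$ to $f$. Use the criterion $\Lambda(Z)=K\,\E Z$ as before. The exact response is $(R-\gamma w/K)_+$, so $v_0\ge K+KR$. The action $0$ lies in $X^\epsilon(\mu^0)$ and has loss $K+K\epsilon$. Hence
\[
v_0-v_\epsilon\ge\sqrt{2\gamma K\epsilon}-K\epsilon,
\]
and the constant $\sqrt2$ is attained in the limit $\epsilon\downarrow0$ along this family of instances.
\end{example}

\section{Application to Portfolio Regulation}
\label{sec:app}

Consider a regulator who evaluates the loss of the representative investor by a law-invariant coherent risk measure $\Lambda$ on $\mathcal L_\infty$. Every such measure is a supremum of mixtures $\int_{[0,1]}\AVaR_\theta\,d\nu(\theta)$. It is a single mixture exactly when it is additive on comonotone losses \cite{Kusuoka,JST}.

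\begin{corollary}
\label{cor:coherent}
In the setting of Section \ref{sec:class}, let $\Lambda$ be law-invariant and coherent. If $\Lambda$ is a mixture of AV@Rs, then $\delta(\epsilon)\le2\sqrt{\gamma\epsilon}$ for every instance and all $\epsilon\le\gamma$. Otherwise, $\delta(\epsilon)$ has no rate, even among instances with $f$ affine in $x$.
\end{corollary}

\begin{proof}
The representation above gives (P1) with $K=1$. A single mixture is affine on nondecreasing functions, so it satisfies (P2). Conversely, assume (P2), and let $Z,Z'$ be nondecreasing. Applying (P2) to $Z-\Lambda(Z)$ and $Z'-\Lambda(Z')$ gives $\Lambda(Z+Z')\ge\Lambda(Z)+\Lambda(Z')$. Subadditivity gives equality. By law invariance, $\Lambda$ is additive on comonotone losses, so it is a mixture. Theorem \ref{thm:class} now gives the dichotomy.

To make its pessimistic instance affine, use the action set
\[
\{(x,z):0\le x\le1,\ \varphi(d(x))\le z\le\varphi(1)\}
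\]
and the loss $Y_x+z$. Exact responses have $z=\varphi(d(x))$, and each former $\epsilon$-optimal response lifts to an $\epsilon$-optimal response. So $V_0$ is unchanged and $V_\epsilon$ does not decrease.
\end{proof}

For example, a mean-semideviation regulator has no rate, although (H1) holds. The criterion $\Lambda=-\E$ also has no rate by Theorem \ref{thm:class}, although $L$ is then concave and (H2) holds with $H=0$. Thus neither hypothesis of Theorem \ref{thm:free}(ii) can be dropped.

One additional type restores a rate for the mean-semideviation regulator. We add the standard deviation $\sigma$, which is not coherent but is one of the types in \cite[Example 1]{LZ}. For affine losses, as in portfolio selection, $\sigma(Z_x)$ is convex in $x$. It need not be strongly convex.

\begin{proposition}
\label{prop:portfolio}
Let $\Theta=[0,1]\cup\{2\}$, with AV@R types on $[0,1]$ and $\rho_2=\sigma$. Let $x\mapsto Z_x\in\mathcal L_\infty$ be affine with $\sigma(Z_x)\le\bar\sigma$ on $X$, where $\bar\sigma>0$. Let $L(x)=\Lambda(Z_x)$, where $\Lambda$ is law-invariant, coherent and $K_2$-Lipschitz in the $\mathcal L_2$ norm. Then
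\[
V_\epsilon-v_\epsilon=O(\epsilon^{1/4}),
\]
with constants depending only on $\gamma$, $K_2$ and $\bar\sigma$.
\end{proposition}

\begin{proof}
The AV@R types give (H1) with $K=1$. We verify (H2) for $\bar\mu=\one_2$. Put $Y_x=Z_x-\E Z_x$, and let $\|\cdot\|$ denote the $\mathcal L_2$ norm. For a lottery $\pi$, let $\bar Y=Y_{\bar x_\pi}=\E_\pi Y_x$. Translation equivariance gives
\[
\Gamma_\pi(L)=\E_\pi\Lambda(Y_x)-\Lambda(\bar Y),\qquad
\zeta:=\Gamma_\pi(U_{\bar\mu})=\E_\pi\|Y_x\|-\|\bar Y\|\le\bar\sigma .
\]
If $\bar Y=0$, then $\Gamma_\pi(L)\le K_2\zeta$. Otherwise, let $u=\bar Y/\|\bar Y\|$. We have
\[
\E_\pi\big\|Y_x-\|Y_x\|u\big\|^2=2\,\E_\pi\big[\|Y_x\|\big(\|Y_x\|-\langle Y_x,u\rangle\big)\big]\le2\bar\sigma\zeta .
\]
By positive homogeneity and the Lipschitz property,
\[
\Gamma_\pi(L)\le\big(\E_\pi\|Y_x\|-\|\bar Y\|\big)\Lambda(u)+K_2\sqrt{2\bar\sigma\zeta}\le K_2\big(\zeta+\sqrt{2\bar\sigma\zeta}\big).
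\]
In both cases, $\Gamma_\pi(L)\le3K_2\sqrt{\bar\sigma\zeta}$. Theorem \ref{thm:free} applies with $\beta=1/2$, $H=3K_2\sqrt{\bar\sigma}$, $B=\bar\sigma$ and $D=2$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have shown that the square-root estimate of Liu and Zhu is one case of a sharp exponent formula, and that polynomial rates persist without any condition at the optimal design. In the latter regime, the optimal exponents are $1/4$ for Lipschitz losses and $1/3$ for smooth losses. For AV@R types, we have identified all law-invariant Lipschitz criteria that admit a rate against every convex follower.

Three questions remain. The bounds of Theorems \ref{thm:free} and \ref{thm:lower}(ii) differ by a logarithmic factor. We do not know whether the exponent $1/4$ is optimal in the special setting of Proposition \ref{prop:portfolio}. Finally, our robust designs are saddle points built from a solution of the exact game, and we have not studied the cost of computing them from samples.

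\end{document}
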